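\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathsf{D}}

\begin{document}

\title{A Short Proof of the Download Cost Bound for\\
Leaky $W$-Private Retrieval with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huangfu and Bai bounded the download cost of private information retrieval with side information under $\eps$-leaky $W$-privacy. We give a short proof of their bound for all parameters, in the same model of uniformly distributed side information indices. The user lists the unwanted messages in random order, with the side information last, and builds the queries from a prefix of the list. From a server's viewpoint the list is a uniform permutation, so privacy reduces to the ratio of two adjacent binomial coefficients. We also give a short proof of their bound under leaky $(W,S)$-privacy, for $N$ servers, one side information message and $\eps\le\ln(N-1)$. This second bound was stated for all $\eps$. We show that it fails for large $\eps$ when there are at least four messages and the queries are independent of the message contents.
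\end{abstract}

\section{Introduction}

In private information retrieval (PIR)~\cite{CGKS}, a user downloads one of $K$ messages from $N$ replicated, non-communicating servers and hides its index $W$ from each of them. Sun and Jafar~\cite{SJ} showed that the least download per message symbol is $1+\frac{1}{N-1}(1-N^{1-K})$. Tian, Sun and Chen~\cite{TSC} attained this value with a code that asks each server for at most one sum of sub-packets.

The cost drops if the user already holds $M$ other messages, indexed by a set $S$~\cite{KGHRS}. One may then protect the pair $(W,S)$, or $W$ alone. The first problem was solved by Chen, Wang and Jafar~\cite{CWJ}, and Erhili and Heidarzadeh~\cite{EH} gave an optimal single-sum scheme for $N\ge M+1$. For the second, Wang, Heidarzadeh and Sprintson~\cite{WHS} designed a single-sum scheme which improves on~\cite{KGHRS} when $M+1$ does not divide $K$.

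The cost also drops if the likelihood of a query may vary with the demand by a factor $\ee^{\eps}$~\cite{SATL}. Zhao, Huang, Tian and Sprintson~\cite{ZHTS} optimized the code of~\cite{TSC} for this leaky setting by favoring sums with few terms. Huangfu and Bai~\cite{HB} combined the two directions in the problem of leaky PIR with side information (L-PIR-SI). Their main theorem states that $\eps$-leaky $W$-privacy is achievable at cost
\[
1+\frac{1}{N-1}\bigg(1-\frac{1}{\sum_{k=0}^{\lceil g\rceil-1}\binom{g-1}{k}(N-1)^k\ee^{-k\eps}}\bigg),
\qquad g=\frac{K}{M+1}.
\]
Their proof conditions on $S$ and counts the sets $S$ compatible with a query. This leads to a ratio involving six binomial coefficients, which is simplified once for the largest sums and once for the others.

\paragraph*{Contribution}
We prove the same theorem without this count. The idea is to absorb $S$ into a single random ordering of the messages. The messages in each query then occupy prescribed positions in a uniform permutation, so their distribution can be read off directly. One rule generates all the queries, whether or not $M+1$ divides $K$, and privacy follows from $\binom{K-1}{t}/\binom{K-1}{t-1}=(K-t)/t$.

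The bound and the query distribution are not new. The scheme is that of~\cite{WHS} with the leaky weights of~\cite{HB}, which extend those of~\cite{ZHTS}. Our contribution is the description by a random list and the resulting proof, which also covers the bounds of~\cite{WHS} ($\eps=0$) and~\cite{ZHTS} ($M=0$). The proof is contained in Sections~\ref{sec:general}--\ref{sec:W} and uses no external result.

The same framework gives a short proof of the $(W,S)$-privacy bound of~\cite{HB} for $M=1$ and $\eps\le\ln(N-1)$. We show separately that, for $K\ge4$ and message-independent queries, this bound does not extend to all $\eps$.

\section{Model and Preliminaries}

Write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$ and $X_I=(X_i)_{i\in I}$. Throughout, $N,K\ge2$, $0\le M\le K-1$ and $\eps\ge0$. We abbreviate
\[
m=M+1,\qquad g=K/m,\qquad r=(N-1)\ee^{-\eps}.
\]

\subsection{Problem Formulation}

Each of $N$ servers stores independent messages $X_1,\dots,X_K$, uniform on $\mathbb F_{\mathsf q}^L$. Entropies are in base $\mathsf q$. The user wants $X_W$ and knows $X_S$, where $S\subseteq[K]\setminus\{W\}$ and $|S|=M$. Given $W$, the set $S$ is uniform, as in~\cite{WHS} and~\cite[App.~D]{HB}. The remaining indices form the set $U=[K]\setminus(S\cup\{W\})$.

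The user sends server $n$ a query $Q_n$ from a countable set and receives an answer $A_n$, which is a function of $Q_n$ and the messages. The user must recover $X_W$ from $(W,S)$, the queries, the answers and $X_S$. We take $(W,S)$ and the queries to be independent of the messages. The model of~\cite{HB} also permits queries that depend on $X_S$, although its schemes do not use this freedom. Our upper bounds therefore hold in that model too.

\subsection{Leaky Privacy}

A scheme has \emph{$\eps$-leaky $W$-privacy} if, for all $n,q,a,w,w'$,
\[
\Pr[Q_n=q,A_n=a\mid W=w]\le\ee^{\eps}\Pr[Q_n=q,A_n=a\mid W=w'].
\]
It has \emph{$\eps$-leaky $(W,S)$-privacy} if the same inequality holds when we condition on any two values of $(W,S)$. Given $Q_n=q$, the distribution of $A_n$ does not depend on $(W,S)$. Both conditions are thus equivalent to the corresponding inequalities for $Q_n$ alone.

The \emph{download cost} of a scheme is $\max_{W,S}\frac1L\sum_nH(A_n\mid Q_n)$, as in~\cite{WHS}. For the schemes below it equals the expected number of downloaded symbols divided by $L$, which is the quantity evaluated in~\cite{HB}.\footnote{The formal definition in~\cite{HB} uses $H(A_n)$. For our schemes this adds at most one bit per server, which is negligible once each sub-packet is replaced by a long block of symbols. Lower bounds carry over because $H(A_n)\ge H(A_n\mid Q_n)$.} Let $\D^{(W)}$ and $\D^{(W,S)}$ be the infima of the cost under the two privacy conditions.

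\section{Main Results}

\begin{theorem}[{\cite[Thm.~1]{HB}}]\label{thm:W}
For all $N,K\ge2$, $0\le M\le K-1$ and $\eps\ge0$,
\[
\D^{(W)}\le1+\frac{1}{N-1}\Big(1-\frac1Z\Big),
\qquad Z=\sum_{k=0}^{\lceil g\rceil-1}\binom{g-1}{k}r^k,
\]
where $\binom{g-1}{k}=(g-1)(g-2)\cdots(g-k)/k!$.
\end{theorem}

Both scaling laws of~\cite[Thms.~2 and~4]{HB} follow from Theorem~\ref{thm:W}.

\begin{theorem}\label{thm:scaling}
For every $M$ and every $D>1$, a cost of at most $D$ is achievable with $\eps=\max\{0,\ln\frac{g}{D-1}\}$ under leaky $W$-privacy, and with $\eps=\max\{0,\ln\frac{K}{D-1}\}$ under leaky $(W,S)$-privacy.
\end{theorem}

\begin{theorem}\label{thm:WS}
For $M=1$ and $0\le\eps\le\ln(N-1)$,
\begin{equation}\label{eq:WS}
\D^{(W,S)}\le1+\frac{1}{N-1}\Big(1-\frac{1}{(1+r)^{K-2}}\Big).
\end{equation}
\end{theorem}

In~\cite[Thm.~3]{HB}, this bound is stated without a condition on $\eps$. The proof there uses $r\ge1$, which is exactly our condition. The next result shows that some condition is needed.

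\begin{theorem}\label{thm:converse}
For $M=1$, $K\ge4$ and queries independent of the messages,
\[
\D^{(W,S)}\ge1+\frac{K-1}{\ee^{\eps}+(K-1)(2N+1)}.
\]
In particular, \eqref{eq:WS} then fails whenever $\ee^{\eps}>(K-1)(K-2)(2N+1)$.
\end{theorem}

Theorems~\ref{thm:W} and~\ref{thm:WS} are proved in the next section. Theorems~\ref{thm:scaling} and~\ref{thm:converse} are proved in the appendices.

\section{The Achievability Proof}

\subsection{General Construction}\label{sec:general}

Let $L=N-1$, and index the sub-packets $X_i[j]$ of each message by $j\in\mathbb Z_{N-1}$. A query is a pair $(T,u)$ with $T\subseteq[K]$ and $u\in\mathbb Z_{N-1}^{T}$. The server returns $\sum_{i\in T}X_i[u_i]$, or nothing if $T=\varnothing$.

A scheme is specified by a rule for drawing two sets $T_0,T_1\subseteq[K]$, given $(W,S)$, such that
\begin{equation}\label{eq:pair}
W\notin T_0,\qquad W\in T_1,\qquad T_0\cap U=T_1\cap U.
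\end{equation}
Independently, the user draws a uniform vector $v\in\mathbb Z_{N-1}^K$ and a uniform \emph{inference server}. This server receives $T_0$ and the restriction of $v$ to $T_0$. The other servers are numbered $j=0,\dots,N-2$ in increasing order. Number $j$ receives $T_1$ and the restriction of $v+je_W$ to $T_1$, where $e_W$ is the $W$th unit vector.

Each vector $v+je_W$ is uniform, whatever $W$, $S$, the two sets and the inference server are. Hence, for any event $E$ that fixes $W$ or $(W,S)$,
\[
\Pr[Q_n=(T,u)\mid E]=\frac{\lambda(T\mid E)}{N(N-1)^{|T|}},
\]
where
\[
\lambda(T\mid E)=\Pr[T_0=T\mid E]+(N-1)\Pr[T_1=T\mid E].
\]
To prove privacy it suffices to show that, for each $T$, the value $\lambda(T\mid E)$ varies with $E$ by a factor of at most $\ee^{\eps}$.

\subsection{Correctness and Download Cost}

Subtract the inference server's answer (zero if absent) from the answer of number $j$. By~\eqref{eq:pair}, the terms indexed by $U$ cancel. What remains is $X_W[v_W+j]$ plus known terms from $X_S$. As $j$ varies, the user obtains every sub-packet of $X_W$.

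Every server returns one symbol, except that the inference server is silent when $T_0=\varnothing$. If this happens with probability $P_0$ for every $(W,S)$, the cost is
\begin{equation}\label{eq:cost}
\frac{N-P_0}{N-1}=1+\frac{1-P_0}{N-1}.
\end{equation}

\subsection{The Leaky $W$-Privacy Scheme}\label{sec:W}

The user draws an integer \emph{level} $k$, with $0\le k<g$, according to the positive weights $P_k=\binom{g-1}{k}r^k/Z$. These satisfy
\begin{equation}\label{eq:rec}
\frac{P_k}{P_{k-1}}=r\,\frac{g-k}{k}\qquad(0<k<g).
\end{equation}
Independently, the user lists $U$ in uniformly random order, followed by $S$ in uniformly random order, and sets
\[
T_0=\{\text{the first $km$ entries of the list}\},\qquad T_1=T_0\cup S\cup\{W\}.
\]
The list has $K-1\ge km$ entries, so this is well defined, and~\eqref{eq:pair} holds. Since $S$ is at the end of the list,
\[
|T_0|=km,\qquad |T_1|=\min\{(k+1)m,\,K\}.
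\]

For example, if $K=3$, $W=1$ and $S=\{2\}$, the list is $(3,2)$. Level $0$ gives $(T_0,T_1)=(\varnothing,\{1,2\})$, and level $1$ gives $(\{2,3\},\{1,2,3\})$.

\begin{lemma}\label{lem:W}
This scheme has $\eps$-leaky $W$-privacy.
\end{lemma}

\begin{proof}
Condition on $W=w$ only. Since $S$ is uniform, the list is a uniform ordering of $[K]\setminus\{w\}$. At a given level, $T_0$ and $T_1\setminus\{w\}$ occupy fixed positions in the list. So each is a uniform subset of $[K]\setminus\{w\}$ of its size.

A set $T$ of size $0$ or $K$ is the only set of its size, so $\lambda(T\mid W=w)$ does not depend on $w$. Any other set that can occur has size $t=km$ with $0<k<g$. It occurs as $T_0$ at level $k$ if $w\notin T$, and as $T_1$ at level $k-1$ if $w\in T$. Thus
\[
\lambda(T\mid W=w)=
\begin{cases}
P_k\big/\binom{K-1}{t},& w\notin T,\\[3pt]
(N-1)P_{k-1}\big/\binom{K-1}{t-1},& w\in T.
\end{cases}
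\]
By~\eqref{eq:rec}, the second value divided by the first is
\begin{equation}\label{eq:ratio}
(N-1)\,\frac{P_{k-1}}{P_k}\cdot\frac{K-t}{t}
=(N-1)\,\frac{P_{k-1}}{P_k}\cdot\frac{g-k}{k}
=\frac{N-1}{r}=\ee^{\eps}.\qedhere
\end{equation}
\end{proof}

The set $T_0$ is empty exactly at level $0$, which has probability $1/Z$. Lemma~\ref{lem:W} and~\eqref{eq:cost} now prove Theorem~\ref{thm:W}.

The calculation also explains the generalized binomial coefficients. For arbitrary level probabilities, it shows that privacy requires $P_k\ge r\frac{g-k}{k}P_{k-1}$. Taking equality at every level maximizes $P_0$ and produces the terms of $Z$. The resulting likelihood, larger by $\ee^\eps$ when $w\in T$, has the form familiar from subset selection in local differential privacy~\cite{YB}.

\subsection{The Leaky $(W,S)$-Privacy Scheme}

Let $S=\{s\}$ and $\eps\le\ln(N-1)$, so that $r\ge1$. The numbers
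\[
a_t=\frac{r^t+(-1)^tr}{r+1}\qquad(t\ge0)
\]
are then nonnegative, with $a_0=1$ and $a_t+a_{t+1}=r^t$. They appear in~\cite{HB} and, for $\eps=0$, in~\cite{EH}.

Put $Z'=(1+r)^{K-2}$ and draw $C\subseteq U$ with probability $r^{|C|}/Z'$. Given $C$, choose independently
\begin{align*}
T_0&\in\{C,\ C\cup\{s\}\}&&\text{with probability }a_{|T_0|}/r^{|C|},\\
T_1&\in\{C\cup\{W\},\ C\cup\{W,s\}\}&&\text{with probability }a_{|T_1|}/r^{|C|+1}.
\end{align*}
In each line the two probabilities sum to one, and~\eqref{eq:pair} holds.

\begin{lemma}\label{lem:WS}
For $M=1$ and $r\ge1$, this scheme has $\eps$-leaky $(W,S)$-privacy.
\end{lemma}

\begin{proof}
A set $T$ can occur only when $C=T\cap U$. Therefore $\lambda(T\mid W,S)$ equals $a_{|T|}/Z'$ if $W\notin T$, and $(N-1)a_{|T|}/(rZ')=\ee^{\eps}a_{|T|}/Z'$ if $W\in T$.
\end{proof}

Here $T_0$ is empty with probability $1/Z'$, so Lemma~\ref{lem:WS} and~\eqref{eq:cost} prove Theorem~\ref{thm:WS}.

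\section{Conclusion}

Placing the side information at the end of a random list reduces the leaky $W$-privacy bound to the one-line identity~\eqref{eq:ratio}, for all parameters. We do not determine whether this bound is optimal among all schemes. Under $(W,S)$-privacy with $M=1$, $K\ge4$ and message-independent queries, the bound~\eqref{eq:WS} holds for $\eps\le\ln(N-1)$ and fails for large $\eps$. We leave its exact range of validity open.

\appendices

\section{Proof of Theorem~\ref{thm:scaling}}

For every integer $d\ge0$, Bernoulli's inequality gives
\begin{equation}\label{eq:bern}
\frac{1-(1+r)^{-d}}{N-1}\le\frac{dr}{N-1}=d\,\ee^{-\eps}.
\end{equation}
Take $d=\lceil g\rceil-1<g$. Since $\binom{g-1}{k}\le\binom dk$ for $0\le k\le d$, we have $Z\le(1+r)^d$. The scheme of Theorem~\ref{thm:W} therefore costs at most $1+g\ee^{-\eps}$, which gives the first claim.

For the second, ignore the side information and use the scheme for $M=0$. Its queries depend on $(W,S)$ only through $W$, so it has $\eps$-leaky $(W,S)$-privacy. It costs at most $1+K\ee^{-\eps}$. \hfill$\square$

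\section{Proof of Theorem~\ref{thm:converse}}

The idea is that queries which efficiently serve different demands in $[2:K]$ must be distinct, and that all of them are wasted on demand $1$. As in the converse of~\cite{SATL}, privacy transfers expected entropies between demands at the price of a factor $\ee^{-\eps}$.

Consider a scheme of cost $1+\delta$. Let $s(w)=w+1$ for $w<K$, and $s(K)=2$. Then $s$ permutes $[2:K]$ in a cycle of length at least three. For a function $F$ of a server and a query, put
\[
\langle F\rangle_w=\sum_{n=1}^N\mathbb E\big[F(n,Q_n)\bigm|W=w,\ S=\{s(w)\}\big].
\]
Privacy gives $\langle F\rangle_1\ge\ee^{-\eps}\langle F\rangle_w$ whenever $F\ge0$.

Let $Y$ be the answer of server $n$ to a fixed query $q$. It is a function of the messages. Define the following functions of $(n,q)$:
\[
h=H(Y),\qquad \alpha_w=H(Y\mid X_{[K]\setminus\{w\}}),\qquad \beta_w=H(Y\mid X_w,X_{s(w)}).
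\]
Then $0\le\alpha_w\le h$ and $\beta_w\ge0$, and $\alpha_u\le\beta_w$ whenever $u\notin\{w,s(w)\}$. We claim that
\begin{equation}\label{eq:three}
\langle h\rangle_w\le(1+\delta)L,\qquad
\langle\alpha_w\rangle_w\ge L,\qquad
\langle\beta_w\rangle_w\le N\delta L.
\end{equation}
The first inequality is the definition of cost. For the others, fix a realization of the queries for $(w,\{s(w)\})$, with answers $Y_{[N]}$. This does not change the distribution of the messages. Correctness gives
\[
L\le H(Y_{[N]}\mid X_{[K]\setminus\{w\}})\le\sum_nH(Y_n\mid X_{[K]\setminus\{w\}})
\]
and, for each server $n'$,
\[
\sum_nH(Y_n)\ge H(Y_{[N]}\mid X_{s(w)})
=L+H(Y_{[N]}\mid X_w,X_{s(w)})\ge L+H(Y_{n'}\mid X_w,X_{s(w)}).
\]
Averaging both displays over the queries, and summing the second over $n'$, proves~\eqref{eq:three}.

For $w\in[2:K]$, let $\psi_w=2\alpha_w-2\beta_w-h$. By~\eqref{eq:three},
\[
\langle\psi_w\rangle_w\ge\big(1-(2N+1)\delta\big)L.
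\]
Any two distinct indices in $[2:K]$ can be named $u,w$ so that $u\ne s(w)$, because the cycle has length at least three. Then
\[
\psi_u+\psi_w=2(\alpha_u-\beta_w)+2(\alpha_w-h)-2\beta_u\le0.
\]
So at most one $\psi_w$ is positive at each $(n,q)$. Also $\psi_w\le h-\beta_w\le h-\alpha_1$. Writing $x^+=\max\{x,0\}$, we obtain $\sum_{w=2}^K\psi_w^+\le h-\alpha_1$, and hence
\[
\delta L\ge\langle h-\alpha_1\rangle_1
\ge\ee^{-\eps}\sum_{w=2}^K\langle\psi_w^+\rangle_w
\ge\ee^{-\eps}(K-1)\big(1-(2N+1)\delta\big)L.
\]
Solving for $\delta$ gives the stated lower bound.

Finally, by~\eqref{eq:bern}, the right side of~\eqref{eq:WS} is at most $1+(K-2)\ee^{-\eps}$. This is strictly below the lower bound when $\ee^{\eps}>(K-1)(K-2)(2N+1)$. \hfill$\square$

\end{document}
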